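\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Lhat}{\widehat{\mathcal L}}
\newcommand{\Mhat}{\widehat M}
\newcommand{\khat}{\widehat k}
\newcommand{\Khat}{\widehat K}
\newcommand{\Shat}{\widehat S}
\newcommand{\Ball}{\mathsf B}
\newcommand{\dvol}{\mathrm{dVol}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Optimal Gram Matrix Rates for Probabilistic Meshless Methods\\ on Implicit Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To solve a partial differential equation by Gaussian conditioning on a manifold given only by a point cloud, one has to estimate the Gram matrix of the collocation functionals. For an operator of order $l$, Pavesi, Jaquier and Candelieri proved the entrywise rate $\eta^{(p+1-l)/(p+1+l)}$, where $\eta$ is the error of a graph kernel and the polynomial degree $p$ is capped by the smoothness $\nu$ of the prior. We improve this theorem in two ways. First, we show that their construction, with a larger degree and under weaker assumptions, attains the rate $\eta^{1-l/\nu}$, and that this exponent is optimal. Second, we build the prior and the operator on a single reconstructed manifold and obtain the rate $h^{p+2-l}$ in the fill distance $h$, for all $p\ge l\ge2$ and $\nu>l$. The degree is now unrestricted, so that every algebraic order is reached on a smooth manifold. We prove that this rate is minimax over manifolds with bounded $C^{p+1}$ geometry, logarithmic factor included, in every dimension $d\ge2$. For invertible elliptic operators and large $p$, the Gram matrix also converges in the relative sense, uniformly over all collocation sets. This removes the Lebesgue constant from the error bound for the posterior mean.
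\end{abstract}

\noindent\textbf{Keywords:} Probabilistic numerics, Gaussian processes, partial differential equations on manifolds, manifold reconstruction, minimax rates

\section{Introduction}

A linear partial differential equation (PDE)
\[
 \Lop u=f
\]
can be treated as a problem of inference. One models $u$ by a centred Gaussian process with kernel $k$, observes $f$ at finitely many points, and reports the conditional law of $u$. This is the probabilistic meshless method (PMM) of \citet{cockayne}. Its central object is the Gram matrix $K_{ij}=\Lop_x\Lop_yk(x_i,x_j)$, which must be inverted to obtain both the approximate solution and its uncertainty.

When the domain is an implicit manifold, that is, a manifold accessible only through a sample, neither $k$ nor $\Lop$ is available. \citet{harlim} approximate both by graph constructions in the context of inverse problems. \citet{pavesi} combine a graph kernel \citep{dunson,fichera} with finite difference stencils of adjustable radius, and prove what is, to our knowledge, the only convergence rate for the Gram matrix in this setting. Their theorem is the starting point of this paper. Its rate is a fractional power of the kernel error, and for a Mat\'ern prior of smoothness $\nu$ in dimension $d$ it never reaches $h^{\nu-l-d/2}$, however smooth the manifold is. Moreover, it controls the entries of a matrix which is very badly conditioned. The resulting estimate for the posterior mean therefore contains a Lebesgue constant, for which no bound is given.

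We first determine the best exponent that can be extracted from an approximate kernel (Theorem~\ref{thm:stencil}). We then go past that barrier by deriving the prior and the operator from the same reconstructed manifold. Our main result, Theorem~\ref{thm:main}, gives the entrywise rate $h^{p+2-l}$ with polynomials of any degree $p\ge l$, together with a relative error bound. This is one order better than the consistency rate $h^{p+1-l}$ of degree $p$ stencils on a \emph{known} manifold. Although $K$ contains $2l$ derivatives of $k$, only $l-1$ orders are lost with respect to the accuracy $h^{p+1}$ of the reconstruction. Theorem~\ref{thm:lower} shows that no estimator avoids this loss in general.

Several ingredients come from earlier work. The reconstruction is a high-order version of the implicit construction of \citet{chengchiu}, with local polynomial fits in the spirit of \citet{aamarilevrard}, whose lower bounds also rely on bumps hidden between samples. \citet{sober} approximate the Riemannian metric to order $h^p$ by moving least squares. The gain of one order for normal displacements is classical for surface finite elements \citep{demlow}, and \citet{aamari23} obtain the corresponding rate for geodesic distances. Galerkin approximations of Mat\'ern fields on known domains are studied by \citet{coxkirchner} and \citet{bonito}, and the comparison of predictors through their covariance forms is a standard device in spatial statistics \citep{kirchnerbolin}. What we add is the sharp passage from the error in the metric to the error in the differentiated kernel, with a matching lower bound.

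Section~\ref{sec:background} fixes the notation and recalls the existing estimate. Section~\ref{sec:gram} contains the results on the Gram matrix, and Section~\ref{sec:post} their consequences for the posterior. Section~\ref{sec:impl} reduces the construction to a finite eigenvalue problem. Proofs are collected in the appendices.

\section{Background}\label{sec:background}

We describe the exact model first, and then the discretization of \citet{pavesi}.

\subsection{Probabilistic meshless methods}

Let $M\subset\R^n$ be a smooth closed $d$-manifold with induced metric $g$. Let $X_N=\{x_1,\dots,x_N\}\subset M$ have geodesic fill distance $h_N$. We regard the covariant derivative $\nabla^ju(x)$ as an element of $(T_xM)^{\otimes j}\subset(\R^n)^{\otimes j}$ and consider
\begin{equation}\label{eq:op}
 \Lop u(x)=\sum_{j=0}^l\langle\mathbf a_j(x),\nabla^ju(x)\rangle,
\end{equation}
with smooth fields $\mathbf a_j:\R^n\to(\R^n)^{\otimes j}$. Every linear differential operator of order $l$ with smooth coefficients has this form. The form does not presuppose knowledge of the tangent spaces. For instance, $\mathbf a_2=I$ gives the Laplace--Beltrami operator $\Delta_g$.

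Fix $\kappa>0$ and let $(\lambda_r,\phi_r)$ be the $L^2$-orthonormal eigenpairs of $A=\kappa^2-\Delta_g$. The prior kernel and the Gram kernel are
\[
 k(x,y)=\sum_r\Phi(\lambda_r)\phi_r(x)\phi_r(y),\qquad K=\Lop_x\Lop_yk,
\]
where $\Phi(t)\asymp t^{-s}$. We put $\nu:=s-d/2$. The choice $\Phi(t)=t^{-s}$ is the Mat\'ern prior of smoothness $\nu$. The reproducing kernel Hilbert space $H_k$ is $H^s(M)$ with an equivalent norm. If $\Lop u_0=f$ is observed on a finite set $Z$, the posterior mean and variance are
\begin{equation}\label{eq:post}
 \mu(x)=v(x)^\top K(Z,Z)^{-1}f(Z),\qquad \sigma(x)^2=k(x,x)-v(x)^\top K(Z,Z)^{-1}v(x),
\end{equation}
with $v(x)=\Lop_yk(x,Z)$.

\subsection{Generalized finite differences on implicit manifolds}

Let $p\ge l$. \citet[Appendix~B]{pavesi} prove that there are $\delta_1,\varrho_0>0$ with the following property. For every \emph{admissible} radius $\varrho\in[h_N/\delta_1,\varrho_0]$, there is a matrix $L^\varrho=(c_{ij})$ of stencils of radius $\varrho$ and degree $p$ such that
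\begin{equation}\label{eq:stencils}
 \sum_j|c_{ij}|\le C\varrho^{-l},\qquad
 \Bigl|\sum_jc_{ij}u(x_j)-\Lop u(x_i)\Bigr|\le C\varrho^{p+1-l}\|u\|_{C^{p+1}}.
\end{equation}
Given an approximate kernel matrix $k^\circ$, such as a graph kernel, set
\[
 \eta_N:=\max_{i,j}|k^\circ_{ij}-k(x_i,x_j)|,\qquad K^\varrho:=L^\varrho k^\circ(L^\varrho)^\top .
\]
Their main theorem assumes $\nu>p+1+d/2$, $\eta_N\to0$ and $h_N^{p+1+l}/\eta_N\to0$, and gives for the best radius
\begin{equation}\label{eq:old}
 \max_{i,j}|K^\varrho_{ij}-K_{ij}|\le C\eta_N^{\frac{p+1-l}{p+1+l}}.
\end{equation}
By the last of these assumptions, the right-hand side decays more slowly than $h_N^{p+1-l}$.

\section{Convergence of the Gram matrix}\label{sec:gram}

We distinguish two situations. In the first, the prior enters the computation only through $k^\circ$. In the second, we are given $\Phi$ and the cloud and may use them freely.

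\subsection{Approximate kernels}

The cap on the degree in~\eqref{eq:old} is unnecessary. It pays to use a degree larger than the number of derivatives that $k$ has in each variable simultaneously.

\begin{theorem}[Sharp exponent for stencils]\label{thm:stencil}
Let $\nu>l\ge1$.
\begin{enumerate}
\item[(a)] Suppose only that $0\le\Phi(t)\le Ct^{-s}$, and take $p+1>2\nu-l$. For every admissible $\varrho$,
\[
 \max_{i,j}|K^\varrho_{ij}-K_{ij}|\le C\bigl(\varrho^{2\nu-2l}+\eta_N\varrho^{-2l}\bigr),
\]
with $C$ independent of $X_N$, $\varrho$ and $k^\circ$. For small $h_N$ and $\eta_N$, the radius $\varrho=\max\{h_N/\delta_1,\eta_N^{1/(2\nu)}\}$ gives the bound $C(\eta_N^{1-l/\nu}+h_N^{2\nu-2l})$.
\item[(b)] Let $M$ be a flat torus and let $\Lop$ have constant coefficients and order exactly $l$. For every small $\eta>0$, there are two decreasing functions $\Phi_0,\Phi_1$ between $t^{-s}/2$ and $t^{-s}$ whose kernels differ by at most $\eta$, while their Gram kernels differ by at least $c\eta^{1-l/\nu}$ on the diagonal.
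\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:gram} and~\ref{app:lower}. Suppose that the assumptions behind~\eqref{eq:old} hold for some degree $p_0$. Then $2\nu>p_0+1+l$, so the term $h_N^{2\nu-2l}$ is negligible and
\[
 1-\frac l\nu>\frac{p_0+1-l}{p_0+1+l}.
\]
Part (a) thus improves~\eqref{eq:old} whenever the latter applies. For the values $\nu=11/2$, $l=2$, $d\le2$ used by \citet{pavesi}, the exponent rises from at most $1/3$ to $7/11$. By part (b), no rule which sees $\Phi$ only through $k^\circ$ and $s$ can guarantee a larger exponent.

\subsection{Reconstructed manifolds}\label{sec:rec}

Given a number $h\ge h_N$, select a maximal subset $\{x_a\}$ of $X_N$ whose points are at Euclidean distance at least $h$ from one another. We call these points centres. The stencil of $x_a$ consists of the centres within distance $\Lambda h$, where $\Lambda=\Lambda(p,d)$ is fixed in Appendix~\ref{app:rec}. Let $P_a$ be an orthogonal projector of rank $d$ which minimizes $\sum_b|P_a^\perp(x_b-x_a)|^2$ over the stencil, where $P_a^\perp=I-P_a$. Put
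\[
 G_a(y)=P_a^\perp(y-x_a)-q_a\bigl(P_a(y-x_a)\bigr),
\]
where $q_a:\operatorname{ran}P_a\to\operatorname{ran}P_a^\perp$ is the polynomial of degree at most $p$ which minimizes $\sum_b|G_a(x_b)|^2$ over the stencil.

To glue the fits, take a smooth $\chi:\R^n\to[0,1]$ equal to one for $|y|\le4$ and to zero for $|y|\ge5$. On $U=\{y:\min_a|y-x_a|<4h\}$ define
\begin{equation}\label{eq:pu}
 \tilde\chi_a(y)=\chi\Bigl(\frac{y-x_a}h\Bigr)\prod_{b\ne a}\Bigl[1-\chi\Bigl(\frac{10(y-x_b)}h\Bigr)\Bigr],\qquad
 \chi_a=\frac{\tilde\chi_a}{\sum_b\tilde\chi_b}.
\end{equation}
The nearest centre contributes one to the denominator, and $\chi_a=1$ within distance $2h/5$ of $x_a$. Let $\Pi(y)$ be the spectral projector of $\sum_a\chi_a(y)P_a^\perp$ for the eigenvalues above $1/2$, and set
\[
 G=\sum_a\chi_aG_a,\qquad \Mhat=\{y\in U:\Pi(y)G(y)=0\}.
\]
For $x\in M$, let $F(x)$ be the point of $\Mhat\cap(x+\operatorname{ran}\Pi(x))$ nearest to $x$. We show in Appendix~\ref{app:rec} that $\Mhat$ is a smooth manifold and that $F:M\to\Mhat$ is a diffeomorphism. Writing $k_{\Mhat}$ for the kernel defined by $\Phi$ on $\Mhat$, our model is
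\begin{equation}\label{eq:model}
\begin{gathered}
 \khat(x,y)=k_{\Mhat}(F(x),F(y)),\qquad
 \Lhat u(x)=\sum_{j=0}^l\bigl\langle\mathbf a_j(x),\nabla^j_{\Mhat}(u\circ F^{-1})(F(x))\bigr\rangle,\\
 \Khat=\Lhat_x\Lhat_y\khat .
\end{gathered}
\end{equation}
The value $\Khat(x,y)$ depends on $M$ only through $X_N$, and on the coefficients only through their values at $x$ and $y$. In particular, no normal coordinates on $M$ are needed.

To express uniformity in the manifold, let $\mathcal M_p(B)$ be the class of smooth closed $d$-manifolds $M\subset\R^n$ such that, for every $x\in M$, the part of $M$ in
\[
 \{x+z+v:\ z\in T_xM,\ v\perp T_xM,\ |z|,|v|<1/B\}
\]
is the graph over $\{|z|<1/B\}$ of a map $f_x$ with $\|f_x\|_{C^{p+1}}\le B$. We call $\varphi_x(z)=x+z+f_x(z)$ the chart at $x$.

\begin{assumption}[Geometry and sampling]\label{ass:geom}
$M\in\mathcal M_p(B)$ with $B\ge1$, and $h\ge h_N$.
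\end{assumption}
\begin{assumption}[Operator]\label{ass:op}
$\Lop$ has the form~\eqref{eq:op}, with $2\le l\le p$ and $|\mathbf a_j|\le B$ on $M$.
\end{assumption}
\begin{assumption}[Prior]\label{ass:prior}
$\nu>l$, and $\Phi\in C^2([\kappa^2,\infty))$ satisfies $\Phi(t)\ge t^{-s}/B$ and $|\Phi^{(j)}(t)|\le Bt^{-s-j}$ for $j=0,1,2$.
\end{assumption}
\begin{assumption}[Well-posedness]\label{ass:well}
$\Lop$ is elliptic and bijective on $C^\infty(M)$.
\end{assumption}

Every smooth closed manifold satisfies Assumption~\ref{ass:geom} for every $p$, with a suitable $B$. A first-order operator is covered by taking $l=2$ and $\mathbf a_2=0$. In Assumption~\ref{ass:prior}, the bounds on $\Phi'$ and $\Phi''$ hold for all Mat\'ern priors. \citet{pavesi} do not need these bounds, but assume a convergent graph kernel instead. The condition $\nu>l$ does not involve $p$, and without it $K(x,x)$ is already infinite on a torus. Assumption~\ref{ass:well} is used only for relative errors and for the posterior.

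\begin{theorem}[Entrywise and relative convergence]\label{thm:main}
Let Assumptions~\ref{ass:geom}--\ref{ass:prior} hold.
\begin{enumerate}
\item[(a)] There are $C,h_0>0$, depending only on $n,d,p,s,\kappa,B$, such that for $h\le h_0$
\[
 \sup_{x,y\in M}|\Khat(x,y)-K(x,y)|\le Ch^{p+2-l}.
\]
\item[(b)] Suppose in addition that Assumption~\ref{ass:well} holds and that $p>s$, and put $\epsilon:=h^{p+2-s}$. With $C,h_0$ now depending also on $M$ and $\Lop$, for $h\le h_0$ and every finite $Z\subset M$,
\[
 (1-C\epsilon)K(Z,Z)\preceq\Khat(Z,Z)\preceq(1+C\epsilon)K(Z,Z).
\]
The same inequalities hold for $\khat$ and $k$.
\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:gram}. Here $\preceq$ is the order of symmetric matrices. Neither the number of collocation points nor their separation enters part (b), although the smallest eigenvalue of $K(Z,Z)$ can be arbitrarily small. On a fixed smooth manifold, both exponents can be made as large as we wish without changing the prior.

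\subsection{Optimality}

Suppose that the nodes are i.i.d.\ with a smooth density $\rho\in[1/B,B]$ on $M\in\mathcal M_p(B)$. A union bound over a net gives $h_N\le h:=C_0(\log N/N)^{1/d}$ with probability at least $1-1/N$, for a constant $C_0$ depending only on the class. On this event, for large $N$, the error in Theorem~\ref{thm:main}(a) is at most $C(\log N/N)^{(p+2-l)/d}$. Let $\T^d\subset\R^{2d}$ denote the product of $d$ unit circles.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $d\ge2$, $n\ge2d$ and $p\ge l\ge2$, and let $\Phi$ satisfy Assumption~\ref{ass:prior}. Fix fields $\mathbf a_j$ such that, on $\T^d$, the operator $\Lop$ has constant coefficients in the angular coordinates and its principal symbol $\mathsf P(\zeta)$, of degree $l$, is not divisible by $|\zeta|^2$. For every sufficiently large $B$ there is $c>0$ such that
\[
 \liminf_{N\to\infty}\ \inf_{\widetilde K}\ \sup_{M,\rho}\
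 \mathbb P\Bigl(\max_{i,j}|\widetilde K_{ij}-K_{ij}|\ge c\Bigl(\frac{\log N}N\Bigr)^{\frac{p+2-l}d}\Bigr)\ge\frac12 .
\]
The infimum is over all estimators based on $X_N$, and the supremum is over $M\in\mathcal M_p(B)$ and smooth densities $\rho\in[1/B,B]$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, remains valid if the estimator is also told the tangent spaces and curvatures of $M$ at the nodes. For $l=2$, any constant anisotropic diffusion satisfies the hypothesis. Some condition on $\mathsf P$ is necessary, since for $\Lop=A$ the error is $O(h^{p+1/2})$, as noted in Appendix~\ref{app:gram}.

\section{Error bounds for the posterior}\label{sec:post}

Let $\hat\mu$ and $\hat\sigma$ be given by~\eqref{eq:post} with $(\khat,\Lhat)$ in place of $(k,\Lop)$ and with the same data $f(Z)$. They are defined on the whole manifold. The estimate of \citet{pavesi} is stated at the nodes, and contains the square root of the entrywise error multiplied by a Lebesgue constant. Relative convergence removes both the square root and that constant.

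\begin{theorem}[Posterior mean and variance]\label{thm:post}
Under the hypotheses of Theorem~\ref{thm:main}(b), for small $h$, every finite $Z\subset M$, every $u_0\in H_k$ and every $x\in M$,
\begin{align*}
 |\hat\mu(x)-u_0(x)|&\le\bigl[(1+C\epsilon)\sigma(x)+Ch^{p+2-l}\bigr]\|u_0\|_{H_k},\\
 |\hat\sigma(x)-\sigma(x)|&\le C\bigl[\epsilon\,\sigma(x)+h^{p+2-l}\bigr],
\end{align*}
where $C$ and the threshold for $h$ do not depend on $X_N$, $Z$, $u_0$ or $x$.
\end{theorem}

The proof is in Appendix~\ref{app:post}. When $\nu>l+1$, \citet[Appendix~C]{pavesi} show that $\sigma=O(h_Z^{\nu-l})$, where $h_Z$ is the fill distance of $Z$. They require $\|u\|_\infty\le C\|\Lop u\|_\infty$, which follows from Assumption~\ref{ass:well}. If $h\asymp h_N$, the posterior mean therefore retains this rate of the exact model for every $Z\subseteq X_N$, including $Z=X_N$.

\section{Implementation}\label{sec:impl}

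The model~\eqref{eq:model} involves the eigenpairs of $\Mhat$. As this manifold is explicit, they can be approximated without further data. For $0<\delta\le h$, take a maximal $\delta$-separated set $\{y_b\}\subset\Mhat$, and define $\chi_b$ by~\eqref{eq:pu} with these points and with $\delta$ in place of $h$. Let $V$ be spanned by the products of $\chi_b$ with the polynomials of degree at most $p$ in the tangent coordinates of $\Mhat$ at $y_b$. This is a partition of unity space in the sense of \citet{melenk}. It has dimension $O(\delta^{-d})$ and sparse mass and stiffness matrices. With $(\lambda_r^V,\phi_r^V)$ the orthonormal Galerkin eigenpairs of $\kappa^2-\Delta_{\Mhat}$ in $V$, define
\[
 K^V(x,y)=\sum_r\Phi(\lambda_r^V)\,\Lhat(\phi_r^V\circ F)(x)\,\Lhat(\phi_r^V\circ F)(y).
\]

\begin{proposition}\label{prop:galerkin}
Under the hypotheses of Theorem~\ref{thm:main}(a), if $p+1>2s$, then
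\[
 \sup_{x,y\in M}|K^V(x,y)-K(x,y)|\le C\bigl(h^{p+2-l}+\delta^{2\nu-2l}\bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:post}. For such $p$, the full rate $h^{p+2-l}$ is thus reached by an eigenvalue problem of size polynomial in $1/h$. For $\delta=h$ and random nodes, the size is $O(N/\log N)$, less than that of the graph Laplacian, and the error is $O(h^{2\nu-2l})$. With $\nu=11/2$, $l=2$ and $d\le2$ this is $O(h^7)$, whereas~\eqref{eq:old} stays short of $h^2$.

\section{Conclusions}

We have found the best exponent with which the error of an approximate kernel is passed on to the Gram matrix, and shown that the cloud itself allows much faster convergence. The rate $h^{p+2-l}$ is minimax for general operators of order $l$. The accompanying relative estimate gives a posterior error bound which is uniform in the collocation set.

Some questions remain open. The lower bound covers neither curves nor operators whose principal part contains a factor $\Delta$, and we do not claim that the exponent of the relative error is optimal. For the Galerkin version we prove only the entrywise bound, with exactly evaluated integrals. Finally, the analysis concerns noiseless samples from closed manifolds, and we report no numerical experiments.

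\begin{thebibliography}{99}\small
\bibitem[Aamari et~al.(2023)]{aamari23} E.~Aamari, C.~Berenfeld and C.~Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.}, 51:1086--1108, 2023.
\bibitem[Aamari and Levrard(2019)]{aamarilevrard} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47:177--204, 2019.
\bibitem[Aronszajn(1950)]{aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.
\bibitem[Bonito et~al.(2022)]{bonito} A.~Bonito, D.~Guignard and W.~Lei. Numerical approximation of Gaussian random fields on closed surfaces. arXiv:2211.13739, 2022.
\bibitem[Cheng and Chiu(2019)]{chengchiu} S.-W.~Cheng and M.-K.~Chiu. Implicit manifold reconstruction. arXiv:1904.03764, 2019.
\bibitem[Cockayne et~al.(2017)]{cockayne} J.~Cockayne, C.~Oates, T.~Sullivan and M.~Girolami. Probabilistic numerical methods for partial differential equations and Bayesian inverse problems. arXiv:1605.07811, 2017.
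\bibitem[Cox and Kirchner(2020)]{coxkirchner} S.~G.~Cox and K.~Kirchner. Regularity and convergence analysis in Sobolev and H\"older spaces for generalized Whittle--Mat\'ern fields. \emph{Numer. Math.}, 146:819--873, 2020.
\bibitem[Demlow(2009)]{demlow} A.~Demlow. Higher-order finite element methods and pointwise error estimates for elliptic problems on surfaces. \emph{SIAM J. Numer. Anal.}, 47:805--827, 2009.
\bibitem[Dunson et~al.(2021)]{dunson} D.~B.~Dunson, H.-T.~Wu and N.~Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.}, 55:282--336, 2021.
\bibitem[Fichera et~al.(2023)]{fichera} B.~Fichera, V.~Borovitskiy, A.~Krause and A.~Billard. Implicit manifold Gaussian process regression. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem[Gilbarg and Trudinger(2001)]{gt} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
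\bibitem[Harlim et~al.(2022)]{harlim} J.~Harlim, S.~W.~Jiang, H.~Kim and D.~Sanz-Alonso. Graph-based prior and forward models for inverse problems on manifolds with boundaries. \emph{Inverse Problems}, 38:035006, 2022.
\bibitem[Kirchner and Bolin(2022)]{kirchnerbolin} K.~Kirchner and D.~Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. \emph{Ann. Statist.}, 50:1038--1065, 2022.
\bibitem[Melenk and Babu\v{s}ka(1996)]{melenk} J.~M.~Melenk and I.~Babu\v{s}ka. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.}, 139:289--314, 1996.
\bibitem[Pavesi et~al.(2026)]{pavesi} F.~Pavesi, N.~Jaquier and A.~Candelieri. Probabilistic meshless methods on manifolds. arXiv:2610.39855, 2026.
\bibitem[Sober et~al.(2020)]{sober} B.~Sober, R.~Ravier and I.~Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885, 2020.
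\bibitem[Wendland(2004)]{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\end{thebibliography}

\appendix

\section{The reconstructed manifold}\label{app:rec}

In the appendices $h$ is sufficiently small, $\Ball(x,r)$ is a Euclidean ball and $\Ball_r=\Ball(0,r)$. The norms $C^t$, which are H\"older norms for noninteger $t$, are computed in the charts $\varphi_x$, whose transition maps are bounded in $C^{p+1}$. We write
\[
 \|f\|_{j,h}=\max_{i\le j}h^i\sup|D^if|,
\]
and $f=O_*(h^t)$ means $\|f\|_{j,h}\le C_jh^t$ for every $j$. These are ordinary $C^j$ norms after dilation by $h$, so they obey the usual rules for products, compositions and implicit functions. Let $\hat g$ be the pullback by $F$ of the metric of $\Mhat$. Then $\khat$ is the kernel defined by $\Phi$ on $(M,\hat g)$.

The point of the following lemma is that the metric is as accurate as the displacement, even though it contains a derivative of the displacement.

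\begin{lemma}\label{lem:rec}
Under Assumptions~\ref{ass:geom} and~\ref{ass:op}, $\Mhat$ is a smooth closed manifold and $F:M\to\Mhat$ is a diffeomorphism. In each chart $\varphi$, the displacement $w=F\circ\varphi-\varphi$ satisfies $\|w\|_{p+1,h}\le Ch^{p+1}$, and
\begin{equation}\label{eq:metric}
 \|\hat g-g\|_{C^t}\le Ch^{p+1-t},\qquad0\le t\le p.
\end{equation}
For $0\le i\le p-l$, the coefficients of $\Lhat-\Lop$ have $C^i$ norm at most $Ch^{p+2-l-i}$, where for $i>0$ the constant depends also on the derivatives of the $\mathbf a_j$.
\end{lemma}

\begin{proof}
Every point of $M$ is within $2h$ of a centre. By separation, a ball of radius $O(h)$ contains a bounded number of centres. We denote by $P_x$ the projector onto $T_xM$.

\step{Step 1: the local fits.}
We use the norming set argument \citep[Chapter~3]{wendland}. Suppose that $Y\subset\Ball_{\Lambda h}\subset\R^d$ has a point within $2h$ of each point of $\Ball_{\Lambda h/2}$. For a polynomial $q$ of degree at most $p$, equivalence of norms and dilation give
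\[
 \sup_{\Ball_{\Lambda h/2}}|q|\le\max_Y|q|+2h\sup_{\Ball_{\Lambda h}}|Dq|
 \le\max_Y|q|+\frac{C_{p,d}}\Lambda\sup_{\Ball_{\Lambda h/2}}|q|.
\]
Fix $\Lambda\ge\max\{12,2C_{p,d}\}$. Then $\|q\|_{j,h}\le C\max_Y|q|$ on $\Ball_{\Lambda h}$ for every $j$. The projection of the vectors $x_b-x_a$ of a stencil onto $T_{x_a}M$, or onto any plane at angle $O(h)$ from it, is such a set $Y$. To see this, lift a point of $\Ball_{\Lambda h/2}$ to $M$ and take the nearest centre.

The competitor $P_{x_a}$ has cost $O(h^4)$ in the definition of $P_a$. Hence $|P_a^\perp(x_b-x_a)|\le Ch^2$ on the stencil, and so $|P_a^\perp P_{x_a}(x_b-x_a)|\le Ch^2$. The norming inequality for linear maps gives $\|P_a^\perp P_{x_a}\|\le Ch$. Since the ranks agree, $\|P_a-P_{x_a}\|\le Ch$. Near $x_a$, the manifold is therefore the graph over $\operatorname{ran}P_a$ of a map $f_a$ which is bounded in $C^{p+1}$, with $f_a(0)=0$ and $|Df_a(0)|\le Ch$. Its Taylor polynomial of degree $p$ has cost $O(h^{2p+2})$ in the definition of $q_a$, so it differs from $q_a$ by $O(h^{p+1})$ on the projected stencil. The norming inequality gives, on $\Ball_{\Lambda h}$,
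\begin{equation}\label{eq:fit}
 \|q_a-f_a\|_{p+1,h}\le Ch^{p+1},\qquad q_a=O_*(h^2).
\end{equation}
For $y\in M$ near $x_a$ we have $G_a(y)=(f_a-q_a)(P_a(y-x_a))$. As $\chi_a=O_*(1)$, it follows that
\begin{equation}\label{eq:res}
 \|G\circ\varphi\|_{p+1,h}\le Ch^{p+1}.
\end{equation}

\step{Step 2: the zero set.}
Fix $x\in M$. Centres within $10h$ of $x$ satisfy $\|P_a-P_x\|\le Ch$ and $|P_x^\perp(x_a-x)|\le Ch^2$. A spectral projector is a smooth function of the matrix in the presence of a gap. Thus, on $U\cap\Ball(x,5h)$,
\begin{equation}\label{eq:flat}
 \Pi=P_x^\perp+O_*(h),\qquad \Pi G=P_x^\perp(\,\cdot-x)+O_*(h^2).
\end{equation}
Taking for $x$ the point of $M$ nearest to $y\in\Mhat$, we find $|y-x|\le Ch^2$. Since $U$ contains the open $2h$-neighbourhood of $M$, the set $\Mhat$ is compact. The projector $P_x^\perp$ is injective on $\operatorname{ran}\Pi$, so in $\Ball(x,2h)$ the set $\Mhat$ is the zero set of $H:=P_x^\perp\Pi G$, which takes values in $(T_xM)^\perp$. As $DH=P_x^\perp+O_*(h)$, it is a smooth $d$-manifold.

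\step{Step 3: the map $F$.}
For $y\in\Ball(x,h/2)$ and $v\perp T_xM$ with $|v|\le h$, \eqref{eq:flat} gives
\[
 H(y+\Pi(y)v)=P_x^\perp(y-x)+v+O_*(h^2)
\]
jointly in $(y,v)$. By the contraction principle and the implicit function theorem, there is a unique zero $v(y)=-P_x^\perp(y-x)+O_*(h^2)$. Since $\Pi(y)$ maps $(T_xM)^\perp$ almost isometrically onto its range, $F(y)=y+\Pi(y)v(y)$ for $y\in M$. Moreover $0=H(y)+\mathsf J(y)v(y)$, where
\[
 \mathsf J(y)=\int_0^1DH\bigl(y+t\Pi(y)v(y)\bigr)\Pi(y)\,dt=I+O_*(h)\quad\text{on }(T_xM)^\perp .
\]
So $F(y)-y=-\Pi\mathsf J^{-1}P_x^\perp\Pi G(y)$, and~\eqref{eq:res} gives the bound on $w$.

Thus $F$ is a smooth map within $O(h^p)$ of the inclusion in $C^1$. It is an immersion, and it is injective because two points with the same image lie in a common chart. For surjectivity, let $y\in\Mhat$ and let $x\in M$ be nearest to $y$. In the chart at $x$, the equation $z+P_xw(z)=0$ has a solution $z=O(h^{p+1})$. Both $y$ and $F(\varphi_x(z))$ are zeros of $H$ in $(x+(T_xM)^\perp)\cap\Ball(x,h)$, where $H$ is injective. They therefore coincide.

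\step{Step 4: the metric and the operator.}
Write $\Pi$ for $\Pi\circ\varphi$. By~\eqref{eq:flat}, $\|\partial_j\Pi\|_{p,h}\le C$. Also $\|\Pi\partial_i\varphi\|_{p,h}\le Ch$. Indeed, near $x=\varphi(z)$ we may replace $\Pi$ by $P_x^\perp$ at a cost $Ch$, and $P_x^\perp\partial_i\varphi$ vanishes at $z$ and has bounded derivatives up to order $p$. Differentiating $w=\Pi w$, we get
\[
 \langle\partial_i\varphi,\partial_jw\rangle=\langle\Pi\partial_i\varphi,\partial_jw\rangle+\langle\partial_i\varphi,(\partial_j\Pi)w\rangle .
\]
Since $\|\partial_jw\|_{p,h}\le Ch^p$, both terms have $\|\cdot\|_{p,h}$ norm at most $Ch^{p+1}$. The same is then true of
\[
 \hat g_{ij}-g_{ij}=\langle\partial_i\varphi,\partial_jw\rangle+\langle\partial_j\varphi,\partial_iw\rangle+\langle\partial_iw,\partial_jw\rangle.
\]
This proves~\eqref{eq:metric} for integer $t$, and interpolation gives the remaining values.

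In a chart, the coefficients of $\Lop$ are linear in the $\mathbf a_j$, and are smooth functions of $D\varphi$, of $g$ and of the derivatives of $g$ up to order $l-1$. Those of $\Lhat$ are the same functions of $D(\varphi+w)$ and $\hat g$. The difference has $C^i$ norm at most
\[
 C\bigl(\|w\|_{C^{i+1}}+\|\hat g-g\|_{C^{l-1+i}}\bigr)\le C\bigl(h^{p-i}+h^{p+2-l-i}\bigr),
\]
and the last claim follows from $l\ge2$.
\end{proof}

\section{Convergence of the Gram matrix}\label{app:gram}

In the next two lemmas $M\in\mathcal M_p(B)$, $p\ge2$, and $g,\hat g$ are any two smooth metrics which satisfy~\eqref{eq:metric}, are bounded in $C^p$ and are uniformly positive definite in the charts. Unmarked norms and inner products refer to $L^2(g)$. Multiplication by $J=(\dvol_g/\dvol_{\hat g})^{1/2}$ is unitary from $L^2(g)$ to $L^2(\hat g)$. Put $\widehat A=\kappa^2-\Delta_{\hat g}$ and, for $0<\tau\le\tau_0:=1/(4B)$,
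\[
 R=(1+\tau^2A)^{-1},\quad \widehat R=(1+\tau^2\widehat A)^{-1},\quad \widetilde R=J^{-1}\widehat RJ,\quad S=R^m,\quad\Shat=\widehat R^mJ.
\]
We leave the dependence on $\tau$ implicit. The first lemma compares the two smoothing operators.

\begin{lemma}\label{lem:res}
There is an integer $m=m(d,p)\ge p$ such that, for $0\le t<p+1$ and uniformly in $\tau$,
\begin{align}
 \|\widetilde R-R\|&\le Ch^{p+1},\label{eq:r1}\\
 \|S\|_{L^2\to C^t}+\|\Shat\|_{L^2\to C^t}&\le C\tau^{-t-d/2},\label{eq:r2}\\
 \|\Shat-S\|_{L^2\to C^t}&\le Ch^{p+2-\max\{t,3/2\}}\tau^{-t-d/2},\label{eq:r3}\\
 \|\Shat-S\|_{L^2\to H^r}&\le Ch^{p+2-r}\tau^{-r},\qquad r=2,\dots,p.\label{eq:r4}
\end{align}
If $\hat g=g$ throughout the chart at $y$, then for $|\gamma|\le p$
\begin{equation}\label{eq:r5}
 |\partial^\gamma(\Shat-S)f(y)|\le Ch^{p+1}\tau^{-|\gamma|-d/2}\|f\|.
\end{equation}
\end{lemma}

\begin{proof}
By density we may take $f$ smooth. Put $u_j=R^jf$, $\hat u_j=\widehat R^jJf$, $v_j=\hat u_j-u_j$ and $b=1+\tau^2\kappa^2$.

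\step{Step 1: energy estimate.}
Let $\mathcal E(u,v)=\int(buv+\tau^2\langle du,dv\rangle_g)\,\dvol_g$, and define $\widehat{\mathcal E}$ in the same way from $\hat g$. By~\eqref{eq:metric} with $t=0$, we have $|(\widehat{\mathcal E}-\mathcal E)(u,v)|\le Ch^{p+1}\|u\|_{\mathcal E}\|v\|_{\mathcal E}$. For $e=\widehat Rf-Rf$,
\[
 \|e\|_{\mathcal E}^2=(\mathcal E-\widehat{\mathcal E})(\widehat Rf,e)+\int fe\,(\dvol_{\hat g}-\dvol_g)\le Ch^{p+1}\|f\|\,\|e\|_{\mathcal E}.
\]
Together with $J=1+O(h^{p+1})$, this gives~\eqref{eq:r1} and
\begin{equation}\label{eq:l2}
 \|v_j\|\le Ch^{p+1}\|f\|,\qquad\|u_j\|+\|\hat u_j\|\le C\|f\|,\qquad j\le m.
\end{equation}

\step{Step 2: local regularity.}
Fix $x\in M$ and regard all functions as functions of $z\in\Ball_2$ through $\varphi_x(\tau z)$. With $\omega=\sqrt{\det g}$ and $\Gamma=\omega g^{-1}$ evaluated at $\tau z$, the $u_j$ solve the chain of equations
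\begin{equation}\label{eq:chain}
 \mathcal Du_{j+1}=\omega u_j,\qquad\mathcal Du:=b\omega u-\operatorname{div}(\Gamma\nabla u).
\end{equation}
The operator $\mathcal D$ is uniformly elliptic, with coefficients bounded in $C^p$. For concentric balls $\Ball'\Subset\Ball$ it satisfies the interior estimates
\begin{align*}
 \|u\|_{W^{2,q}(\Ball')}&\le C\bigl(\|u\|_{L^q(\Ball)}+\|\mathcal Du\|_{L^q(\Ball)}\bigr),&&1<q<\infty,\\
 \|u\|_{C^t(\Ball')}&\le C\bigl(\|u\|_{C^0(\Ball)}+\|\mathcal Du\|_{C^{t-2}(\Ball)}\bigr),&&t\in(2,p+1)\setminus\mathbb N
\end{align*}
\citep[Chapters~9 and~6]{gt}. We apply the first one along the chain, with the Sobolev embedding, until $q>d$, and then the second one. This yields $m_0=m_0(d,p)\ge p$ such that any solutions of~\eqref{eq:chain} in $\Ball$ satisfy
\begin{equation}\label{eq:chainest}
 \|u_{j+m_0}\|_{C^t(\Ball')}\le C\sum_{i=j}^{j+m_0}\|u_i\|_{L^2(\Ball)},\qquad t<p+1.
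\end{equation}
The same holds for $\hat g$. We set $m=2m_0$. Undoing the dilation gives~\eqref{eq:r2}. Here and below, H\"older quotients between points at distance larger than $c\tau$ are bounded through the supremum of the derivative concerned.

\step{Step 3: the difference.}
Subtracting the two chains, we obtain
\[
 \mathcal Dv_{j+1}=\omega v_j+\mathsf s_j,\qquad
 \mathsf s_j=(\hat\omega-\omega)(\hat u_j-b\hat u_{j+1})+\operatorname{div}\bigl((\widehat\Gamma-\Gamma)\nabla\hat u_{j+1}\bigr).
\]
Let $t\in(1,p+1)\setminus\mathbb N$. The solution of $\mathcal De=f_0+\operatorname{div}f_1$ in $\Ball_{3/2}$ with zero boundary values satisfies
\[
 \|e\|_{C^t}\le C\bigl(\|f_0\|_{C^{t-1}}+\|f_1\|_{C^{t-1}}\bigr).
\]
This is the global Schauder estimate combined with the maximum principle \citep[Theorems~8.16, 8.33 and~8.34 for $t<2$, Chapter~6 for $t>2$]{gt}. Put $e_{m_0}=0$, and for $m_0\le j<m$ solve $\mathcal De_{j+1}=\omega e_j+\mathsf s_j$ in this way. By~\eqref{eq:chainest} for the $\hat u_j$,
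\[
 \|e_j\|_{C^t(\Ball_{3/2})}\le C\|\hat g-g\|_{C^{t-1}}\sum_{i\le m}\|\hat u_i\|_{L^2(\Ball_2)},
\]
where the norm of $\hat g-g$ is taken in the chart at $x$. We have used that the dilation does not increase this norm. The functions $v_j-e_j$, $m_0\le j\le m$, solve the homogeneous chain~\eqref{eq:chain} in $\Ball_{3/2}$. A second application of~\eqref{eq:chainest} gives
\begin{equation}\label{eq:local}
 \|v_m\|_{C^t(\Ball_1)}\le C\sum_{i\le m}\Bigl(\|v_i\|_{L^2(\Ball_2)}+\|\hat g-g\|_{C^{t-1}}\|\hat u_i\|_{L^2(\Ball_2)}\Bigr).
\end{equation}

\step{Step 4: conclusion.}
If the metrics agree in the chart, \eqref{eq:local} and~\eqref{eq:l2} give~\eqref{eq:r5}. In general, \eqref{eq:metric} gives
\[
 \|v_m\|_{C^t(\Ball_1)}\le Ch^{p+2-t}\mathsf E_x,\qquad
 \mathsf E_x:=\sum_{i\le m}\Bigl(h^{-p-1}\|v_i\|_{L^2(\Ball_2)}+\|\hat u_i\|_{L^2(\Ball_2)}\Bigr).
\]
This extends to $t=2,\dots,p$, because $\|v\|_{C^t}^2\le C\|v\|_{C^{t-1/2}}\|v\|_{C^{t+1/2}}$. For $t<3/2$ we use the bound at $t=3/2$. By~\eqref{eq:l2}, $\mathsf E_x\le C\tau^{-d/2}\|f\|$, and undoing the dilation gives~\eqref{eq:r3}.

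Finally, cover $M$ by sets $\varphi_x(\Ball_\tau)$ whose doubles have bounded overlap. Then $\sum_x\mathsf E_x^2\le C\tau^{-d}\|f\|^2$ and
\[
 \|v_m\|_{H^r(M)}^2\le C\tau^{d-2r}h^{2(p+2-r)}\sum_x\mathsf E_x^2,
\]
which proves~\eqref{eq:r4}.
\end{proof}

We now factor the kernel through $S$, so that the derivatives in its two variables can be estimated separately. For linear functionals $\alpha,\beta$, put $k(\alpha,\beta)=\sum_r\Phi(\lambda_r)\alpha(\phi_r)\beta(\phi_r)$. Let $S^*\alpha\in L^2$ represent $f\mapsto\alpha(Sf)$, and define $\khat(\alpha,\beta)$ and $\Shat^*\alpha$ likewise. Sums over $\tau$ run over $\tau_0,\tau_0/2,\tau_0/4,\dots$.

Fix a smooth nonincreasing $\vartheta$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The functions $\vartheta_{\tau_0}(t)=\vartheta(\tau_0^2t)$ and $\vartheta_\tau(t)=\vartheta(\tau^2t)-\vartheta(4\tau^2t)$, $\tau<\tau_0$, sum to one. Define $f_\tau$ by
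\[
 \Phi(t)\vartheta_\tau(t)=\tau^{2s}(1+\tau^2t)^{-2m}f_\tau\bigl((1+\tau^2t)^{-1}\bigr),\qquad t\ge\kappa^2.
\]
Since $\tau^2t\asymp1$ on the relevant supports, the $f_\tau$ are uniformly bounded as soon as $|\Phi(t)|\le Ct^{-s}$. Expansion in eigenfunctions gives
\begin{equation}\label{eq:dyadic}
 k(\alpha,\beta)=\sum_\tau\tau^{2s}\langle S^*\alpha,f_\tau(R)S^*\beta\rangle,\qquad
 \khat(\alpha,\beta)=\sum_\tau\tau^{2s}\langle\Shat^*\alpha,f_\tau(\widetilde R)\Shat^*\beta\rangle .
\end{equation}
By~\eqref{eq:r2}, these series converge uniformly for $\alpha,\beta$ bounded on $C^t$ and $C^{t'}$, whenever $t,t'<p+1$ and $t+t'<2\nu$. This justifies the termwise differentiations below.

\begin{lemma}\label{lem:compare}
If $|\Phi^{(j)}(t)|\le Ct^{-s-j}$ for $j\le2$, then
\begin{multline*}
 |\khat(\hat\alpha,\hat\beta)-k(\alpha,\beta)|\le C\sum_\tau\tau^{2s}\Bigl(\|\Shat^*\hat\alpha-S^*\alpha\|\,\|\Shat^*\hat\beta\|\\
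 +h^{p+1}\|S^*\alpha\|\,\|\Shat^*\hat\beta\|+\|S^*\alpha\|\,\|\Shat^*\hat\beta-S^*\beta\|\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
The $f_\tau$ extend to a bounded family in $C^2(\R)$ with a common compact support. By the Cauchy--Schwarz inequality, their Fourier transforms satisfy $\int(1+|t|)|\mathcal Ff_\tau(t)|\,dt\le C$. For bounded self-adjoint operators we have Duhamel's formula
\begin{equation}\label{eq:duhamel}
 e^{\mathrm itR}-e^{\mathrm itR'}=\mathrm i\int_0^te^{\mathrm it'R'}(R-R')e^{\mathrm i(t-t')R}\,dt'.
\end{equation}
Fourier inversion and~\eqref{eq:r1} then give $\|f_\tau(\widetilde R)-f_\tau(R)\|\le Ch^{p+1}$. It remains to replace the three factors in~\eqref{eq:dyadic} one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\alpha(u)=\Lop u(x)$ and $\hat\alpha(u)=\Lhat u(x)$, and define $\beta,\hat\beta$ in the same way at $y$. By Lemma~\ref{lem:rec}, $|(\hat\alpha-\alpha)(u)|\le Ch^{p+2-l}\|u\|_{C^l}$. From~\eqref{eq:r2} and~\eqref{eq:r3} with $t=l$,
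\[
 \|S^*\alpha\|+\|\Shat^*\hat\alpha\|\le C\tau^{-l-d/2},\qquad
 \|\Shat^*\hat\alpha-S^*\alpha\|\le Ch^{p+2-l}\tau^{-l-d/2},
\]
and similarly for $\beta$. Lemma~\ref{lem:compare} bounds the error by $Ch^{p+2-l}\sum_\tau\tau^{2\nu-2l}$. The sum is finite because $\nu>l$.
\end{proof}

If $\mathbf a_0=\kappa^2$, $\mathbf a_1=0$ and $\mathbf a_2=-I$, then $\Lop=A$ and $\Lhat=\widehat A$, so the Gram kernels are the kernels defined by $t^2\Phi(t)$. The same argument with point evaluations gives the bound $O(h^{p+1/2})$ mentioned after Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
On $H^{-t}(M)$ we use the equivalent norm $\|\alpha\|_{-t}^2=\sum_j\lambda_j^{-t}\alpha(\phi_j)^2$. Thus $k(\alpha,\alpha)\asymp\|\alpha\|_{-s}^2$. Note that $2<s<p\le m$.

\step{Step 1: the prior.}
For $\alpha\in H^{-s}$, summing geometric series gives
\[
 \sum_\tau\tau^{2s}\|S^*\alpha\|^2=\sum_j\alpha(\phi_j)^2\sum_\tau\frac{\tau^{2s}}{(1+\tau^2\lambda_j)^{2m}}\le C\|\alpha\|_{-s}^2.
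\]
The dual form of~\eqref{eq:r4} is $\|(\Shat-S)^*\alpha\|\le Ch^{p+2}(h\tau)^{-r}\|\alpha\|_{-r}$. We use it with $r=2$ on the spectral part of $\alpha$ where $h^2\tau^2\lambda_j\le1$, and with $r=p$ on the rest. This yields
\[
 \|(\Shat-S)^*\alpha\|^2\le Ch^{2p+4}\sum_j\alpha(\phi_j)^2\min_{r\in\{2,p\}}(h^2\tau^2\lambda_j)^{-r}.
\]
Since $2<s<p$, we have $\sum_\tau\tau^{2s}\min_r(h^2\tau^2\lambda)^{-r}\le C(h^2\lambda)^{-s}$. Hence
\[
 \sum_\tau\tau^{2s}\|(\Shat-S)^*\alpha\|^2\le C\epsilon^2\|\alpha\|_{-s}^2.
\]
Lemma~\ref{lem:compare} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:relative}
 |\khat(\alpha,\alpha)-k(\alpha,\alpha)|\le C\epsilon\,k(\alpha,\alpha),\qquad\alpha\in H^{-s}.
\end{equation}
Linear combinations of point evaluations give the claim for $\khat$.

\step{Step 2: the operator.}
By Lemma~\ref{lem:rec}, $\|\Lhat-\Lop\|_{H^r\to H^{r-l}}\le Ch^{p+2-r}$ for $r=l$ and $r=p$. By interpolation this holds for $r=s$ as well. Assumption~\ref{ass:well} and elliptic regularity make $\Lop:H^s\to H^{s-l}$ an isomorphism, so that
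\begin{equation}\label{eq:W}
 W:=\Lop^{-1}\Lhat\qquad\text{satisfies}\qquad\|W-I\|_{H_k\to H_k}\le C\epsilon .
\end{equation}
Given $\mathbf c\in\R^Z$, let $\alpha(u)=\sum_{z\in Z}\mathbf c_z\Lop u(z)$. Then $\mathbf c^\top K(Z,Z)\mathbf c=k(\alpha,\alpha)$, which is the squared norm of $\alpha$ in the dual of $H_k$. On the other hand, $\mathbf c^\top\Khat(Z,Z)\mathbf c=\khat(\alpha\circ W,\alpha\circ W)$. The claim follows from~\eqref{eq:relative} and~\eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stencil}(a)]
As $M$ is smooth, Lemma~\ref{lem:res} applies with $\hat g=g$ and with $p+1$ in place of $p$. Hence~\eqref{eq:r2} holds for $t\le p+1$. Let $\alpha_i(u)=\Lop u(x_i)$ and $\alpha_i^\varrho(u)=\sum_jc_{ij}u(x_j)$. Using the second inequality in~\eqref{eq:stencils} for $\tau\ge\varrho$ and the first for $\tau<\varrho$, we get
\[
 \|S^*(\alpha_i^\varrho-\alpha_i)\|\le C\tau^{-l-d/2}\min\{1,(\varrho/\tau)^{p+1-l}\}.
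\]
In particular $\|S^*\alpha_i^\varrho\|\le C\tau^{-l-d/2}$. The first identity in~\eqref{eq:dyadic} needs no regularity of $\Phi$, and gives
\[
 |k(\alpha_i^\varrho,\alpha_j^\varrho)-K_{ij}|\le C\sum_\tau\tau^{2\nu-2l}\min\{1,(\varrho/\tau)^{p+1-l}\}\le C\varrho^{2\nu-2l},
\]
because $0<2\nu-2l<p+1-l$. Finally, as in \citet{pavesi}, the first inequality in~\eqref{eq:stencils} gives $|K^\varrho_{ij}-k(\alpha_i^\varrho,\alpha_j^\varrho)|\le C\eta_N\varrho^{-2l}$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:stencil}(b)]
For large $T$, take $\Phi_0(t)=t^{-s}$ and $\Phi_1(t)=t^{-s}(1+\vartheta(t/T^2))/2$. Their difference is nonnegative, vanishes for $t\le T^2$ and equals $t^{-s}/2$ for $t\ge2T^2$. Summing over the Fourier modes $j$, we find $|k_0-k_1|\le CT^{-2\nu}$. The symbol of $\Lop$ has modulus at least $c|j|^l$ for large $j$ in some open cone, so $K_0(x,x)-K_1(x,x)\ge cT^{2l-2\nu}$. Choose $T$ such that $CT^{-2\nu}=\eta$.
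\end{proof}

For Theorem~\ref{thm:lower} we place a bump in a gap of the sample. The bump leaves the manifold unchanged near every node, but it acts as a dipole on the kernel. Parametrize by $\theta\in(\R/2\pi\mathbb Z)^d$ the manifolds
\[
 \bigl((1+w(\theta))e^{\mathrm i\theta^1},e^{\mathrm i\theta^2},\dots,e^{\mathrm i\theta^d}\bigr)\in\R^{2d}\subseteq\R^n,
\]
whose metrics are
\begin{equation}\label{eq:bumpmetric}
 I+(2w+w^2)e_1e_1^\top+\nabla w\nabla w^\top .
\end{equation}
Let $k^0$ be the kernel for $w=0$. The function $\Lop_yk^0(x,y)$ depends only on $x-y$, is of class $C^1$, and has a nonzero Fourier coefficient at a nonzero frequency. We may therefore fix $\theta_*\ne y_*$ such that
\[
 \xi:=\nabla_x\Lop_yk^0(\theta_*,y_*)\ne0 .
\]
Let $\psi$ be smooth and radial, with compact support in $\Ball_1$ and $\int\psi=1$. For small $r$, choose $\mathsf N\asymp r^{-d/2}$ points $\theta_a$ within $\sqrt r$ of $\theta_*$, at mutual distances at least $6r$. For $\mathbf b\in\{0,1\}^{\mathsf N}$, let $M_{\mathbf b}$ be the manifold given by
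\[
 w=\sum_a\mathbf b_aw_a,\qquad w_a(\theta)=r^{p+1}\psi\bigl((\theta-\theta_a)/r\bigr),
\]
and let $K_{\mathbf b}$ be its Gram kernel as a function of the parameters. These functions $w$ are bounded in $C^{p+1}$ and tend to zero in $C^2$. For large $B$ and small $r$, all $M_{\mathbf b}$ thus belong to $\mathcal M_p(B)$, and the image of the uniform law of $\theta$ has a smooth density in $[1/B,B]$.

\begin{lemma}\label{lem:dipole}
There are a closed ball $D\subset\{1<|z|<3\}$ and $c>0$ such that, for all small $r$ and all $\mathbf b,\mathbf b'$ which differ exactly in the coordinate $a$,
\[
 |K_{\mathbf b'}(x,y)-K_{\mathbf b}(x,y)|\ge cr^{p+2-l}\qquad\text{for }x\in\theta_a+rD,\ |y-y_*|\le\sqrt r .
\]
\end{lemma}

\begin{proof}
Assume $\mathbf b_a=0$, and let $g,\hat g$ be the metrics of $M_{\mathbf b},M_{\mathbf b'}$. By~\eqref{eq:bumpmetric}, any two of $I,g,\hat g$ satisfy~\eqref{eq:metric} with $h=r$. We apply Lemmas~\ref{lem:res} and~\ref{lem:compare} on $\T^d$, with charts so small that the chart at $y$ meets no bump. The functional $\beta(u)=\Lop u(y)$ is the same for the three manifolds. Put $u=k(\cdot,\beta)$, $\hat u=\khat(\cdot,\beta)$ and $v=\hat u-u$. Outside the bumps, the difference to be estimated is $\Lop v(x)$. All bounds below are uniform in $\mathbf b$, $a$ and $y$.

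\step{Step 1: a priori bounds.}
By~\eqref{eq:r5}, $\|(\Shat-S)^*\beta\|\le Cr^{p+1}\tau^{-l-d/2}$. Fix $0<\varsigma<\min\{1,2\nu-2l\}$. Lemma~\ref{lem:compare} and~\eqref{eq:r3}, applied to derivatives and their H\"older quotients, give
\begin{equation}\label{eq:apriori}
 \|v\|_{C^t}\le Cr^{p+2-t},\qquad3/2\le t\le l+\varsigma .
\end{equation}
The functions $Au$ and $\widehat A\hat u$ are obtained by replacing $\Phi(t)$ with $t\Phi(t)$, hence $s$ with $s-1$. For point evaluations, the same lemma gives
\[
 \|\widehat A\hat u-Au\|_\infty\le Cr^{p+1/2}\sum_\tau\tau^{2\nu-2-l}\le Cr^{p+1/2},
\]
since $2\nu>2l\ge l+2$. Consequently $\Delta_{\hat g}\hat u-\Delta_gu=O(r^{p+1/2})$. Comparing $\hat g$ with $I$ as in~\eqref{eq:apriori}, we also find that $\hat u$ is bounded in $C^2$ and that $\nabla\hat u=\xi+o(1)$ on the support of $w_a$.

\step{Step 2: the equation for $v$.}
The two metrics agree outside the support of $w_a$. On this support $g=I$, and~\eqref{eq:bumpmetric} gives
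\[
 \sqrt{\det\hat g}\;\hat g^{-1}=I+w_aQ+\mathsf R,\qquad Q=I-2e_1e_1^\top,\qquad\|\mathsf R\|_{C^1}\le Cr^{2p-1}.
\]
As $p\ge2$, it follows that $(\Delta_{\hat g}-\Delta_g)\hat u=\nabla w_a\cdot Q\nabla\hat u+O(r^{p+1})$. For the flat Laplacian $\Delta$, \eqref{eq:apriori} gives $(\Delta-\Delta_g)v=O(r^{2p})$. Combining these facts with Step~1, we obtain, uniformly on the torus,
\begin{equation}\label{eq:poisson}
 \Delta v=-Q\xi\cdot\nabla w_a+o(r^p).
\end{equation}

\step{Step 3: rescaling.}
For $z\in\R^d$, put
\[
 v_r(z)=r^{-p-2}\bigl(v(\theta_a+rz)-v(\theta_a)-r\nabla v(\theta_a)\cdot z\bigr).
\]
By~\eqref{eq:apriori}, $|v_r(z)|\le C|z|^{3/2}$ and $v_r$ is locally bounded in $C^{l+\varsigma}$. Along any sequence $r\to0$, with any choices of $\mathbf b,a,y$, a subsequence therefore converges locally in $C^l$. By~\eqref{eq:poisson}, the limit solves $\Delta v_0=-Q\xi\cdot\nabla\psi$. Let $E$ be the radial fundamental solution of $-\Delta$. Then $v_0-Q\xi\cdot\nabla(E*\psi)$ is harmonic and grows more slowly than $|z|^2$, so it is affine. Moreover $E*\psi=E$ for $|z|\ge1$, by the mean value property.

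Since $l\ge2$, the operator $\mathsf P(\partial)$ annihilates affine functions. The lower-order terms of $\Lop v$ are $o(r^{p+2-l})$ by~\eqref{eq:apriori}. Hence
\[
 r^{l-p-2}\Lop v(\theta_a+rz)\longrightarrow\Psi(z):=\mathsf P(\partial)(Q\xi\cdot\nabla E)(z)
\]
uniformly for $1\le|z|\le3$. The limit does not depend on the subsequence, so the convergence is also uniform in $\mathbf b,a,y$.

\step{Step 4: the limit is not zero.}
Suppose that $\Psi$ vanishes away from the origin. As a distribution, it then equals $q(\partial)\delta_0$ for a real polynomial $q$. Applying $-\Delta$ gives $\mathsf P(\zeta)(Q\xi\cdot\zeta)=-|\zeta|^2q(\zeta)$. For $d\ge2$ the polynomial $|\zeta|^2$ is irreducible over $\R$, and $Q\xi\ne0$. So $|\zeta|^2$ divides $\mathsf P$, contrary to the hypothesis. Since $\Psi$ is homogeneous and continuous away from the origin, it is bounded away from zero on some ball $D\subset\{1<|z|<3\}$.
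\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $N$ independent uniform parameters and, independently, a uniform $\mathbf b$. The nodes are the images of the parameters in $M_{\mathbf b}$. Choose $r$ such that a ball of radius $r$ has probability $\pi_1=\log N/(4N)$. The probability $\pi_2$ of $\theta_a+rD$ is a fixed multiple of $\pi_1$.

Let $Y_1$ count the indices $a$ for which $\Ball(\theta_a,r)$ contains no parameter. Let $Y_2$ count those for which $\theta_a+rD$ is empty as well. Since $\mathsf N\asymp(N/\log N)^{1/2}$, we have $\mathbb EY_1=\mathsf N(1-\pi_1)^N\to\infty$. The inequality $(1-2\pi_1)^N\le(1-\pi_1)^{2N}$ gives $\operatorname{Var}Y_1\le\mathbb EY_1$. Also $\mathbb EY_2\le(1-\pi_2)^N\mathbb EY_1=o(\mathbb EY_1)$. With probability tending to one, therefore, $Y_1>Y_2$ and some parameter lies within $\sqrt r$ of $y_*$.

On this event, select from the parameters alone an index $a$ counted by $Y_1$ but not by $Y_2$, a node $i$ in $\theta_a+rD$, and a node $j$ within $\sqrt r$ of $y_*$. Flipping $\mathbf b_a$ does not change the data. By Lemma~\ref{lem:dipole}, it changes $K_{ij}$ by at least $cr^{p+2-l}$. Conditionally on the parameters, any estimator thus has error at least $cr^{p+2-l}/2$ with probability at least $1/2$. The supremum over $\mathbf b$ dominates the average, and $r\asymp(\log N/N)^{1/d}$.
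\end{proof}

\section{Error bounds for the posterior and the Galerkin method}\label{app:post}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Since $\Lop$ is surjective, $K(Z,Z)$ is positive definite. By Theorem~\ref{thm:main}(b), so is $\Khat(Z,Z)$. If $ck_2-k_1$ is a positive semidefinite kernel, then $H_{k_1}\subseteq H_{k_2}$ and $\|u\|_{H_{k_2}}^2\le c\|u\|_{H_{k_1}}^2$ \citep{aronszajn}. Hence $H_{\khat}=H_k$, and the two norms agree up to a factor $1+O(\epsilon)$.

The operator $W$ of~\eqref{eq:W} is invertible on $H_k$. Assumption~\ref{ass:well} makes $\Lop:W^{l,q}\to L^q$ an isomorphism for $d<q<\infty$, which gives $\|u\|_\infty\le C\|\Lop u\|_\infty$. Lemma~\ref{lem:rec} and the embedding $H^s\subset C^l$ then yield
\begin{equation}\label{eq:Wsup}
 \|Wu-u\|_\infty\le C\|(\Lhat-\Lop)u\|_\infty\le Ch^{p+2-l}\|u\|_{H_k}.
\end{equation}

Let $\mathcal N$ and $\widehat{\mathcal N}$ be the subspaces of $H_k$ on which $\Lop u$ and $\Lhat u$, respectively, vanish on $Z$. Since $\Lop W=\Lhat$, we have $W\widehat{\mathcal N}=\mathcal N$. By~\eqref{eq:post}, $\sigma(x)$ is the norm of the projection of $k(\cdot,x)$ onto $\mathcal N$, that is,
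\[
 \sigma(x)=\sup\{|u(x)|:u\in\mathcal N,\ \|u\|_{H_k}\le1\}.
\]
The analogous formula holds for $\hat\sigma$. Transporting competitors by $W$ and $W^{-1}$, and using~\eqref{eq:W} and~\eqref{eq:Wsup}, proves the second claim.

For the first claim, put $\hat u_0=W^{-1}u_0$, so that $\Lhat\hat u_0=f$. Then $e:=\hat u_0-\hat\mu$ is the $H_{\khat}$-orthogonal projection of $\hat u_0$ onto $\widehat{\mathcal N}$. Therefore $We\in\mathcal N$ and $\|We\|_{H_k}\le(1+C\epsilon)\|u_0\|_{H_k}$. In the identity
\[
 u_0-\hat\mu=We+(W-I)(\hat u_0-e),
\]
the first term is at most $\sigma(x)\|We\|_{H_k}$ at $x$, and the second is bounded by~\eqref{eq:Wsup}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:galerkin}]
By Theorem~\ref{thm:main}(a), it suffices to compare $K^V$ with $\Khat$. We work on $\Mhat$, whose charts are bounded in $C^{p+1}$ by Lemma~\ref{lem:rec}. In this proof $A$, $R$, $S$ and all norms refer to $\Mhat$.

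\step{Step 1: the space $V$.}
Within distance $2\delta/5$ of $y_b$, an element of $V$ coincides with its $b$-th polynomial. Equivalence of norms on polynomials gives
\[
 \|v\|_{C^l}\le C\delta^{-l-d/2}\|v\|,\qquad v\in V.
\]
Let $u\in H^j$ with $2\le j\le p+1$. Gluing the local polynomials of the Bramble--Hilbert lemma with the $\chi_b$ gives $v\in V$ such that
\[
 \|u-v\|+\delta\|u-v\|_{H^1}\le C\delta^j\|u\|_{H^j}.
\]
For $j=p+1>l+d/2$, the same $v$ satisfies $\delta^{l+d/2}\|u-v\|_{C^l}\le C\delta^{p+1}\|u\|_{H^{p+1}}$.

Let $\alpha(u)=\Lhat(u\circ F)(x)$, and let $\alpha_V\in V$ represent the restriction of $\alpha$ to $V$. Elliptic regularity gives $\|R^i\|_{L^2\to H^j}\le C\tau^{-j}$ for $j\le\min\{2i,p+1\}$. Since $\alpha-\langle\alpha_V,\cdot\rangle$ vanishes on $V$, we obtain, with $\theta:=\delta/\tau$,
\begin{equation}\label{eq:alphaV}
 \|\alpha_V\|\le C\delta^{-l-d/2},\qquad\|S^*\alpha-S\alpha_V\|\le C\delta^{-l-d/2}\theta^{p+1}.
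\end{equation}
Define $\beta$ and $\beta_V$ in the same way at $y$.

\step{Step 2: the resolvents.}
Let $R_V=(1+\tau^2A_V)^{-1}P_V$, where $A_V$ is the Galerkin operator and $P_V$ the $L^2$ projector onto $V$. Put $E=R-R_V$, which is self-adjoint, and suppose $\theta\le1$. Let $j=\min\{2i+2,p+1\}$. C\'ea's lemma for the form $\mathcal E$ of Appendix~\ref{app:gram} gives $\|ER^if\|_{\mathcal E}\le C\theta^{j-1}\|f\|$. Galerkin orthogonality gives $\langle ER^if,f'\rangle=\mathcal E(ER^if,Ef')$, and so
\[
 \|R^iE\|=\|ER^i\|\le C\theta^{\min\{2i+2,\,p+1\}}.
\]
The operator $(R-E)^{2m}-R^{2m}$ is a signed sum of products $R^{i_0}ER^{i_1}\cdots ER^{i_t}$ with $t\ge1$. In each of them, either $i_0\ge m$ or $\sum_{j\ge1}(i_j+1)>m$. As $m\ge p$, the norm is at most $C\theta^{p+1}$ in both cases. By~\eqref{eq:duhamel}, we also have $\|(f_\tau(R)-f_\tau(R_V))R^{2m}\|\le C\|ER^{2m}\|$. Therefore
\begin{equation}\label{eq:fV}
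 \|f_\tau(R)R^{2m}-f_\tau(R_V)R_V^{2m}\|\le C\theta^{p+1}.
\end{equation}

\step{Step 3: summation.}
We compare~\eqref{eq:dyadic} term by term with
\[
 K^V(x,y)=\sum_\tau\tau^{2s}\langle\alpha_V,f_\tau(R_V)R_V^{2m}\beta_V\rangle .
\]
For $\tau\ge\delta$, \eqref{eq:alphaV} and~\eqref{eq:fV} bound the difference of the terms by
\[
 C\tau^{2s}\delta^{-2l-d}\theta^{p+1}=C\delta^{2\nu-2l}\theta^{p+1-2s}.
\]
These bounds sum to at most $C\delta^{2\nu-2l}$, because $p+1>2s$. For $\tau<\delta$, the two terms are at most $C\tau^{2\nu-2l}$ and $C\tau^{2s}\delta^{-2l-d}$, and their sums are again at most $C\delta^{2\nu-2l}$.
\end{proof}

\end{document}
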